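# A Short Proof of a Corrected Limit Theorem for the Rubin-Pooled Debiased Cox Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2026) combine multiple imputation with the debiased lasso for Cox regression with a diverging number of incomplete covariates. For a fixed number of imputations, their main theorem asserts that the pooled estimator is asymptotically normal, that Rubin's variance estimator is consistent, and that the Studentized statistic is asymptotically normal. The theorem cannot be proved as stated. We give a model that meets its hypotheses and violates the first and third assertions, and we show that the second fails unless the fraction of missing information vanishes. We then give a short, self-contained proof of a corrected theorem. We keep the original hypothesis of proper and congenial imputation, in an explicit form, and repair the rate condition. The first assertion then holds, and the other two hold exactly when the fraction of missing information tends to zero. The proof needs no analysis of the imputation chain and no martingale central limit theorem.

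## 1 Introduction

A lung cancer cohort analysed by Zhang and Li (2026), hereafter ZL, motivates the problem. It has about a thousand patients and about sixty clinical and genetic predictors. Roughly one percent of the covariate entries are missing, yet more than half of the patients have an incomplete record. A confidence interval for a log hazard ratio in such a study has to account for both regularization and imputation.

For complete data, the bias due to regularization can be removed by a one-step correction (Zhang and Zhang, 2014; van de Geer et al., 2014). Yu et al. (2021) treat the Cox model with a sparse inverse information matrix. Xia et al. (2023) allow a dense inverse by adapting the quadratic programme of Javanmard and Montanari (2014), under a rate condition that forces $p=o(\sqrt n)$.

For incomplete data, Rubin (1987) showed that proper imputation turns a valid complete-data analysis into a valid pooled analysis. Large-sample accounts include Schenker and Welsh (1988), Meng (1994) and Wang and Robins (1998). It is classical that, with $M$ imputations, the between-imputation variance behaves like a multiple of $\chi^2_{M-1}$. This is why Rubin's rules use a $t$ reference distribution.

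Theorem 4 of ZL joins the two subjects, and theirs is the only argument for it that we know. It passes through three preliminary theorems, on ergodicity of the imputation chain, convergence of an outer iteration, and the lasso rate at stationarity. Two of its steps fail. Step 1 uses $s_0^2\log p/\sqrt n\to0$, where $s_0$ is the sparsity, and this does not follow from the assumptions. Step 3 treats a sample variance of $M$ numbers as consistent.

We prove a corrected statement by following Rubin's order of reasoning. First, we establish the limit theorem for the true, fully observed sample. The main step compares the quadratic programme with its noiseless version, and it allows any $p=o(n)$. Second, we use the properness hypothesis, which ZL also impose, to transfer this limit to the pooled estimator in one characteristic-function calculation. None of the three preliminary theorems is needed. Third, we show that each of the two failed steps leads to a false conclusion, so the statement itself has to change.

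Several ingredients are borrowed. The lasso bound uses the cone argument of Bickel et al. (2009) and the Hessian comparison of Huang et al. (2013). The closest precedent for our main step is van de Geer (2019), who uses a noiseless nodewise lasso in the Gaussian linear model. Controlling $\ell_1$ mass through the slack in a subgradient is a familiar device; see Grasmair et al. (2011). The conservative $t$ bound is the Behrens–Fisher inequality of Hájek (1962) and Mickey and Brown (1966). We prove each of these in the form we need.

Section 2 fixes notation and recalls the debiased lasso. Section 3 describes the pooled estimator and the claims made for it. Section 4 states our results, and Section 5 discusses their limits. The Appendix contains the proofs.

## 2 Preamble

### 2.1 Setup and Notation

For each $n$, let $(Y_i,\Delta_i,X_i)$, $i\le n$, be independent and identically distributed follow-up times, event indicators and covariates in $\mathbb R^p$. The failure time has hazard $\lambda_0(t)\exp(X_i^\top\beta^0)$ and is independent of the censoring time given $X_i$. Write $\Lambda_0$ for the cumulative baseline hazard, and let

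$$
\ell_n(\beta)=-\frac1n\sum_{i=1}^n\Delta_i\Big[X_i^\top\beta-\log\sum_{j:Y_j\ge Y_i}e^{X_j^\top\beta}\Big].
$$

Put $w_i(t)=I(Y_i\ge t)e^{X_i^\top\beta^0}$ and $\eta_0(t)=\mathbb E\{w_1(t)X_1\}/\mathbb E w_1(t)$. The information matrix and its inverse are

$$
\Sigma=\mathbb E\big[\Delta_1\{X_1-\eta_0(Y_1)\}^{\otimes2}\big],\qquad \Theta=\Sigma^{-1}.
$$

We abbreviate

$$
s=s_0=\|\beta^0\|_0\ge1,\qquad L=\|\Theta\|_{1,1}=\max_k\|\Theta e_k\|_1,\qquad \omega=\sqrt{\log p/n}.
$$

The target is $c^\top\beta^0$, where $c=c_n$ is nonrandom, $\|c\|_2=1$ and $\|c\|_1\le a$ for a constant $a$.

For a matrix $G$, $\|G\|_{\max}$ is its largest absolute entry. If $G$ is positive semidefinite, $\|x\|_G^2=x^\top Gx$. The vector $x_J$ equals $x$ on the index set $J$ and is zero elsewhere.

### 2.2 Review of the debiased lasso with complete data

Let $\hat\beta$ minimize $\ell_n(\beta)+\lambda\|\beta\|_1$, and let $\hat H=\ddot\ell_n(\hat\beta)$. The $k$th row of $\hat\Theta$ solves

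$$
\min_x\ x^\top\hat Hx\quad\text{subject to}\quad\|\hat Hx-e_k\|_\infty\le\gamma. \tag{1}
$$

Following Section 3.3 of ZL, we use the Hessian in (1) and take the solution that lies in its range. Any fallback may be used when (1) is infeasible. The debiased estimator is $\hat\beta_{\rm db}=\hat\beta-\hat\Theta\dot\ell_n(\hat\beta)$. We write

$$
\hat Q=c^\top\hat\beta_{\rm db},\qquad \hat U=c^\top\hat\Theta c
$$

for the statistics that would be computed if nothing were missing.

## 3 The Substantive-Model-Compatible Debiased Lasso

### 3.1 Imputation and pooling

The algorithm of ZL produces $M\ge2$ completed data sets from independently run chains. Let $\mathcal O$ be the $\sigma$-field generated by the observed data and any tuning run shared by the chains. We use one property of the construction: given $\mathcal O$, the completed data sets are independent, identically distributed, and independent of the true missing values.

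Let $\hat Q_m$ and $\hat U_m$ be the statistics of Section 2.2 computed from the $m$th completed data set. Rubin's rules give

$$
\bar Q=\frac1M\sum_m\hat Q_m,\qquad
\hat V=\frac1{nM}\sum_m\hat U_m+\frac{1+1/M}{M-1}\sum_m(\hat Q_m-\bar Q)^2 .
$$

In the notation of ZL, these are $c^\top\bar\beta_M$ and $c^\top\hat V_{\rm total}c$.

### 3.2 The three claims

Let $v_n=c^\top\Theta c$ be the complete-data variance, and let $b_n=c^\top V_{\rm mis}c\ge0$ be the excess of the observed-data variance over $v_n$. Define

$$
\sigma_n^2=v_n+(1+1/M)b_n,\qquad f_n=1-\frac{v_n}{\sigma_n^2},\qquad
T_n=\frac{\sqrt n(\bar Q-c^\top\beta^0)}{\sigma_n},\qquad \rho_n=\frac{n\hat V}{\sigma_n^2}.
$$

We call $f_n$ the fraction of missing information. For fixed $M$, Theorem 4 of ZL claims

$$
\text{(C1)}\ \ T_n\xrightarrow{d}\mathcal N(0,1),\qquad
\text{(C2)}\ \ \rho_n\xrightarrow{p}1,\qquad
\text{(C3)}\ \ T_n/\sqrt{\rho_n}\xrightarrow{d}\mathcal N(0,1).
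$$

Its hypotheses are their Assumptions 1–14, the tuning $\lambda\asymp\omega$ and $\gamma\asymp Ls\lambda$, the conclusions of their Theorem 3 on the lasso rate, and that the imputation is asymptotically proper and congenial. With $p=O(n^\kappa)$ and $\kappa<1$, their rate condition (Assumption 10) is

$$
s\log n=o(\sqrt n),\qquad L^2\log n\cdot\max(n^\kappa s,s_*^2)=o(n), \tag{2}
$$

where $s_*$ is the sparsity of the imputation models.

## 4 Theoretical Results

We list the assumptions first. All constants are independent of $n$, and $M$ is fixed.

**Assumption 1.** $p\to\infty$ and $p=o(n)$.

**Assumption 2.** $\|X_i\|_\infty\le K$ and $|X_i^\top\beta^0|\le K_1$ almost surely.

**Assumption 3.** Follow-up ends at $\tau<\infty$, with $\mathbb P(Y_1\ge\tau)>0$. The function $\Lambda_0$ is continuous and $\Lambda_0(\tau)\le C_\Lambda$.

**Assumption 4.** The eigenvalues of $\Sigma$ lie in $[\zeta_{\min},\zeta_{\max}]\subset(0,\infty)$.

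**Assumption 5.** The tuning sequences satisfy $\lambda\asymp\omega$ and $\gamma\asymp Ls\lambda$, with $\lambda\ge A\omega$ and $\gamma\ge ALs\lambda$. Here $A$ is a sufficiently large constant depending only on those in Assumptions 2–4.

**Assumption 6.** $\gamma L\to0$ and $\gamma s\sqrt{\log p}\to0$.

**Assumption 7** (Proper and congenial imputation). There is an $\mathcal O$-measurable statistic $\hat Q_\infty$ with the following properties. Put

$$
D_0=\frac{\sqrt n(\hat Q_\infty-\hat Q)}{\sigma_n},\qquad
D_m=\frac{\sqrt n(\hat Q_m-\hat Q_\infty)}{\sigma_n},\qquad
\varphi_n(t)=e^{-t^2b_n/(2\sigma_n^2)}.
$$

Then, for all real $t,t'$ and $1\le m\le M$:

1. $\mathbb E(e^{itD_m}\mid\mathcal O)-\varphi_n(t)\xrightarrow{p}0$;
2. $\mathbb E\big[\{e^{itD_0}-\varphi_n(t)\}e^{it'\sqrt n\hat Q/\sigma_n}\big]\to0$;
3. $\hat U_m-\hat U\xrightarrow{p}0$.

Assumptions 1–4 follow from Assumptions 1–6 of ZL. Assumption 5 is their tuning with large constants. They also take the constant in $\lambda$ large in their proofs, but leave the one in $\gamma$ unspecified.

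Assumption 6 replaces (2), and neither implies the other. Its first part makes $\hat\Theta$ consistent. Its second part is the remainder bound that Step 1 of ZL actually uses. Both parts follow from the condition $L^2ps\log p/\sqrt n\to0$ of Xia et al. (2023). For bounded $L$ they reduce to $s^2\log p=o(\sqrt n)$.

ZL do not spell out their properness hypothesis and refer to Wang and Robins (1998). Assumption 7 is our reading of it, an unconditional large-sample form of the definition in Rubin (1987, Section 4.2). The completed-data estimates scatter normally about $\hat Q_\infty$ with variance $b_n/n$. In turn, $\hat Q_\infty$ differs from $\hat Q$ by an asymptotically independent normal error with the same variance. In the parametric setting of Wang and Robins, $\hat Q_\infty$ is the observed-data maximum likelihood estimator.

Assumption 7 only compares imputed statistics with complete-data statistics. It says nothing about their distance from $c^\top\beta^0$, and it holds in the counterexample of Theorem 3. We do not use Assumptions 7–9 and 11–14 of ZL, and we prove the lasso rate that we need.

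**Theorem 1** (Complete-data expansion). *Under Assumptions 1–6,*

$$
\hat Q-c^\top\beta^0=-c^\top\Theta\dot\ell_n(\beta^0)+o_p(n^{-1/2}),\qquad \hat U=v_n+o_p(1), \tag{3}
$$

*and $\sqrt n(\hat Q-c^\top\beta^0)/\sqrt{v_n}\xrightarrow{d}\mathcal N(0,1)$.*

This theorem contains all the high-dimensional analysis. The pooled result follows from it directly.

**Theorem 2** (Limit law for pooled linear contrasts). *Under Assumptions 1–7, the following hold.*

(a) *Claim (C1) is true.*

(b) *Along any subsequence on which $f_n\to f$,*

$$
(T_n,\rho_n)\xrightarrow{d}(Z,R_f),\qquad R_f=1-f+f\,\frac{\chi^2_{M-1}}{M-1},
$$

*where $Z\sim\mathcal N(0,1)$ is independent of $R_f$.*

(c) *Each of (C2) and (C3) is true if and only if $f_n\to0$. If $f_n\to f>0$, the interval $\bar Q\pm z_{\alpha/2}\hat V^{1/2}$ has limiting coverage strictly below $1-\alpha$.*

(d) *For every sequence $f_n$, the coverage of $\bar Q\pm t_{M-1,\alpha/2}\hat V^{1/2}$ has lower limit at least $1-\alpha$.*

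Thus the variance formula of ZL is correct, but a fixed number of imputations does not estimate it consistently in general. The next two results show that neither correction is an artefact of our proof.

**Theorem 3** (The original rate condition is insufficient). *There is a sequence of models with no missing values that satisfies all hypotheses of Theorem 4 of ZL, and in which both $T_n$ and $T_n/\sqrt{\rho_n}$ converge in distribution to $\mathcal N(\tfrac14\sqrt{1-e^{-1}},\,1)$. In these models Assumptions 1–5 and 7 hold, $\gamma L\to0$, and $\gamma s\sqrt{\log p}$ is bounded.*

So the second part of Assumption 6 cannot be relaxed from $o(1)$ to $O(1)$. The last result does not depend on how properness is defined.

**Theorem 4** (Inconsistency for fixed $M$). *Suppose only that $\hat Q_1,\dots,\hat Q_M$ are independent and identically distributed given $\mathcal O$, and that $M^{-1}\sum_m\hat U_m/v_n\xrightarrow{p}1$. Then (C2) implies $f_n\to0$.*

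The first supposition holds by construction of the algorithm, and the second is asserted in Step 3 of ZL.

## 5 Discussion

We have not proved the theorem of ZL as printed, because it is false. Theorem 2 proves its first claim under a repaired rate condition and determines exactly when the other two claims hold. We have shown that the second part of Assumption 6 is sharp. We have not shown the same for $\gamma L\to0$ or for the large constants in Assumption 5.

The practical effect of fixing $M$ can be small. For $M=20$, as in the simulations of ZL, inequality (S.10) below shows that a nominal 95% normal interval has limiting coverage at least $\mathbb P(|t_{19}|\le1.96)\approx0.935$. Also, $R_f\to1$ in probability as $M\to\infty$.

Properness is a substantial hypothesis, here as in ZL, and neither paper verifies it for their algorithm. Their chains impute at a shrunken estimate of $\beta^0$ rather than at a posterior draw, so it should not be taken for granted.

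## 6 Appendix: Proofs

Write $g=\dot\ell_n(\beta^0)$ and $H=\ddot\ell_n(\beta^0)$. The letter $C$ denotes constants, and inequalities are meant for large $n$. Besides the counting-process formulation of the Cox model (Andersen and Gill, 1982), we quote two inequalities.

- *Bernstein's inequality* (van de Geer, 1995). Let $\mathsf M$ be a martingale starting at zero, with jumps bounded by $b$ and $\langle\mathsf M\rangle_\tau\le v$. Then $\mathbb P(|\mathsf M_\tau|\ge x)\le2\exp\{-x^2/(2bx+2v)\}$.
- *Bounded differences* (McDiarmid, 1989). Let $F$ be a function of $n$ independent variables that changes by at most $b/n$ when one variable is changed. Then $\mathbb P(|F-\mathbb EF|\ge x)\le2\exp(-2nx^2/b^2)$.

### 6.1 Proofs of the limit theorems

**Lemma 1.** *Under Assumptions 1–4 there is a constant $C_1$ such that:*

(a) *the event $\Omega_n=\{\|g\|_\infty\le C_1\omega,\ \|H-\Sigma\|_{\max}\le C_1\omega\}$ has probability tending to one;*

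(b) *for every nonrandom $u$ and every $j$, both $u^\top g$ and $e_j^\top(H-\Sigma)u$ have second moment at most $C_1\|u\|_2^2/n$;*

(c) *if $u$ is nonrandom, $\|u\|_2\asymp1$ and $\|u\|_1=o(\sqrt n)$, then $\sqrt n\,u^\top g/\|u\|_\Sigma\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Integrals without limits run over $[0,\tau]$. The processes $\mathsf M_i(t)=\Delta_iI(Y_i\le t)-\int_0^tw_i\,d\Lambda_0$ are orthogonal martingales with no common jumps and with $d\langle\mathsf M_i\rangle=w_i\,d\Lambda_0$. Put

$$
Z_i=X_i-\eta_0,\qquad S_r=\frac1n\sum_iw_iZ_i^{\otimes r},\qquad \bar Z=\frac{S_1}{S_0},\qquad V=\frac{S_2}{S_0}-\bar Z^{\otimes2},
$$

with $0/0=0$. The entries of these processes are bounded by a constant. Moreover $\mathbb ES_1=0$, $\int\mathbb ES_2\,d\Lambda_0=\Sigma$ and $0\preceq S_0V\preceq S_2$. Since $\sum_iw_i(Z_i-\bar Z)=0$,

$$
g=-\frac1n\sum_i\int(Z_i-\bar Z)\,d\mathsf M_i. \tag{S.1}
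$$

Since $H=n^{-1}\sum_i\Delta_iV(Y_i)$,

$$
H-\Sigma=\frac1n\sum_i\int V\,d\mathsf M_i+\int(S_2-\mathbb ES_2)\,d\Lambda_0-\int\bar ZS_1^\top d\Lambda_0=:I_1+I_2-I_3 .
$$

Because $S_1$ is a centred i.i.d. average, Cauchy–Schwarz gives

$$
n\,\mathbb E\Big(\int|u^\top S_1|\,d\Lambda_0\Big)^2\le C_\Lambda\int\mathbb E(w_1u^\top Z_1)^2\,d\Lambda_0\le C\|u\|_\Sigma^2. \tag{S.2}
$$

For (b), the martingale isometry gives $n\mathbb E(u^\top g)^2=\mathbb E\int u^\top Vu\,S_0\,d\Lambda_0\le\|u\|_\Sigma^2$. It also gives $n\mathbb E(e_j^\top I_1u)^2\le C\|u\|_\Sigma^2$, since $(e_j^\top Vu)^2\le V_{jj}\,u^\top Vu$. The term $I_2$ is a centred i.i.d. average, so

$$
n\mathbb E(e_j^\top I_2u)^2\le C\,\mathbb E\Big(\int w_1|u^\top Z_1|\,d\Lambda_0\Big)^2\le C\|u\|_\Sigma^2 .
$$

Finally $|e_j^\top I_3u|\le2K\int|u^\top S_1|\,d\Lambda_0$, and (S.2) applies.

For (a), each entry of $ng$ and $nI_1$ is the terminal value of a martingale with bounded jumps and predictable variation at most $Cn$. Bernstein's inequality applies to these. Each entry of $I_2$ has mean zero and differences bounded by $C/n$. The $(j,l)$ entry of $I_3$ is dominated by $2K\int|e_l^\top S_1|\,d\Lambda_0$, which has differences bounded by $C/n$ and, by (S.2), mean at most $C/\sqrt n$. For $C_1$ large, each of these $O(p^2)$ entries therefore exceeds $C_1\omega/3$ in absolute value with probability at most $2p^{-3}$. A union bound gives (a).

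For (c), split (S.1) into its $Z_i$ and $\bar Z$ parts. By (S.2), the $\bar Z$ part of $\sqrt n\,u^\top g$ has second moment

$$
\mathbb E\int(u^\top\bar Z)(u^\top S_1)\,d\Lambda_0\le C\|u\|_1\|u\|_\Sigma/\sqrt n\to0 .
$$

The variables $\int u^\top Z_i\,d\mathsf M_i$ are i.i.d. with mean zero and variance $\|u\|_\Sigma^2\asymp1$. They are bounded by $C\|u\|_1=o(\sqrt n)$, so Lindeberg's theorem applies. ∎

*Proof of Theorem 1.* Pathwise inequalities below are on $\Omega_n$. Note that $L\ge1/\zeta_{\max}$, so $s\lambda\le C\gamma\to0$.

**Step 1: the lasso and the Hessian.** The form $x^\top\ddot\ell_n(\beta)x$ is $n^{-1}$ times a sum, over failures, of risk-set variances $\min_y\sum_j\pi_j(x^\top X_j-y)^2$ with probabilities $\pi_j\propto e^{X_j^\top\beta}$. Moving $\beta$ from $\beta^0$ to $\beta^0+d$ multiplies each $\pi_j$, and hence the form, by a factor between $e^{-2K\|d\|_1}$ and $e^{2K\|d\|_1}$. So, when $K\|d\|_1\le1$,

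$$
\ddot\ell_n(\beta^0+d)\succeq e^{-2}H,\qquad
|x^\top\{\ddot\ell_n(\beta^0+d)-H\}y|\le C\|d\|_1\|x\|_H\|y\|_H . \tag{S.3}
$$

Let $\delta=\hat\beta-\beta^0$, and let $d=t\delta$ with $t\in(0,1]$ as large as possible subject to $K\|d\|_1\le1$. By convexity, the lasso objective at $\beta^0+d$ is no larger than at $\beta^0$. Take $A\ge2C_1$, so that $\|g\|_\infty\le\lambda/2$. With $\mathcal S$ the support of $\beta^0$, Taylor's formula and (S.3) give

$$
e^{-2}\|d\|_H^2\le\lambda\big(3\|d_{\mathcal S}\|_1-\|d_{\mathcal S^c}\|_1\big).
$$

Thus $\|d\|_1\le4\sqrt s\|d\|_2$, and so $\|d\|_H^2\ge\{\zeta_{\min}/(16s)-C_1\omega\}\|d\|_1^2$. Since $s\omega\to0$, the last display gives $\|d\|_1\le Cs\lambda\to0$, which forces $t=1$. Using (S.3) again,

$$
\|\delta\|_1\le Cs\lambda,\qquad \sup_{0\le t\le1}\|\ddot\ell_n(\beta^0+t\delta)-\Sigma\|_{\max}\le\varepsilon:=C_2s\lambda, \tag{S.4}
$$

where $C_2$ does not depend on $A$. As $\varepsilon L/\gamma\le C_2/A$, we may fix $A$ so that

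$$
\varepsilon L/\gamma\le\min\{1/36,\ \zeta_{\min}/(24\zeta_{\max})\}. \tag{S.5}
$$

**Step 2: comparison with the noiseless programme.** Fix $k$; all bounds will be uniform in $k$. Put $\theta_k=\Theta e_k$ and

$$
F_G(x)=\tfrac12x^\top Gx-e_k^\top x+\gamma\|x\|_1,\qquad G\in\{\Sigma,\hat H\}.
$$

In both cases $\|G\theta_k-e_k\|_\infty\le\varepsilon L\le\gamma/2$. Expanding about $\theta_k$ gives

$$
2\{F_G(x)-F_G(\theta_k)\}\ge\|x-\theta_k\|_G^2+\gamma\|x\|_1-3\gamma L .
$$

Hence $F_G$ has a minimizer $x$, and

$$
\|x\|_1\le3L,\qquad \|x-\theta_k\|_G^2\le3\gamma L,\qquad \|x-\theta_k\|_2^2\le C\gamma L. \tag{S.6}
$$

The last bound holds because replacing $G$ by $\Sigma$ in the second costs at most $\varepsilon(4L)^2$.

Let $u=u_k$ be the minimizer for $\Sigma$, which is nonrandom, and let $\hat u=\hat u_k$ be a minimizer for $\hat H$. They satisfy

$$
e_k-\Sigma u=\gamma z,\qquad e_k-\hat H\hat u=\gamma\hat z, \tag{S.7}
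$$

where $z$ and $\hat z$ are subgradients of $\|\cdot\|_1$ at $u$ and $\hat u$.

By (S.7), $\hat u$ is feasible for (1). Every feasible $x$ satisfies $\hat u^\top\hat Hx\ge e_k^\top\hat u-\gamma\|\hat u\|_1=\|\hat u\|_{\hat H}^2$, and therefore $\|x\|_{\hat H}^2\ge\|\hat u\|_{\hat H}^2+\|x-\hat u\|_{\hat H}^2$. So the $k$th row of $\hat\Theta$ is $P\hat u_k$, where $P$ is the orthogonal projector onto the range of $\hat H$.

We now show that $h=\hat u-u$ is nearly supported on the nonrandom set $J=\{j:|z_j|>1/2\}$. Since $\gamma z=\Sigma(\theta_k-u)$, (S.6) gives

$$
|J|\le4\|z\|_2^2\le12\zeta_{\max}L/\gamma\le C/(s\lambda).
$$

Every product $h_j(\hat z_j-z_j)$ is nonnegative. For $j\notin J$ the $j$th coordinate of $u$ vanishes, and the product is at least $|h_j|/2$. Subtract the two equations in (S.7), multiply by $h$, and write $\Gamma=\hat H-\Sigma$. This gives

$$
\zeta_{\min}\|h\|_2^2+\tfrac\gamma2\|h_{J^c}\|_1\le-h^\top\Gamma\hat u
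=-h_J^\top\Gamma u-h_J^\top\Gamma h_J-h_{J^c}^\top\Gamma(h_J+\hat u).
$$

The last two terms are bounded by $\varepsilon|J|\|h\|_2^2$ and $9\varepsilon L\|h_{J^c}\|_1$. By (S.5), their sum is at most half of the left side.

For the first term, split $\Gamma=(H-\Sigma)+(\hat H-H)$ and apply (S.3) to the second part. Here $\|h_J\|_H^2\le(\zeta_{\max}+\varepsilon|J|)\|h\|_2^2\le C\|h\|_2^2$ and $\|u\|_H^2\le\|u\|_\Sigma^2+9\varepsilon L^2\le C$. We obtain

$$
\|h\|_2^2+\gamma\|h_{J^c}\|_1\le Cr\|h\|_2,\qquad r:=\|\{(H-\Sigma)u\}_J\|_2+s\lambda .
$$

Hence $\|h\|_2\le Cr$ and $\|h_{J^c}\|_1\le Cr^2/\gamma$, so

$$
|(\hat u_k-u_k)^\top g|\le\Xi_k:=C\big(r\|g_J\|_2+r^2\lambda/\gamma\big).
$$

Since $J$ and $u$ are nonrandom and $\|u\|_2\le C$, Lemma 1(b) applies. With $x_n=1/(ns^2\lambda^2)+s\lambda$, it gives $\mathbb E\|g_J\|_2^2\le C/(ns\lambda)$ and $\mathbb Er^2\le Cs\lambda x_n$. By Cauchy–Schwarz and $s\lambda\le C\gamma$,

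$$
\sqrt n\,\max_k\mathbb E\Xi_k\le C\big(\sqrt{x_n}+\sqrt n\lambda x_n\big)\to0. \tag{S.8}
$$

The limit holds because $\sqrt n\lambda\asymp\sqrt{\log p}\to\infty$ and $\sqrt n\lambda x_n\le C/\sqrt{\log p}+C\gamma\sqrt{\log p}\to0$.

**Step 3: the expansion.** Let $\theta=\Theta c$ and $\hat\theta=\sum_kc_k\hat u_k$. A vector $x$ lies in the kernel of $\ddot\ell_n(\beta)$ exactly when $x^\top X_j$ is constant on the risk set of every failure. This condition is free of $\beta$ and implies $x^\top\dot\ell_n(\beta)=0$. Thus $P\dot\ell_n(\hat\beta)=\dot\ell_n(\hat\beta)$ and $PH=H$.

With $\bar H=\int_0^1\ddot\ell_n(\beta^0+t\delta)\,dt$, it follows that

$$
\hat Q-c^\top\beta^0=-\hat\theta^\top g+(c-\bar H\hat\theta)^\top\delta .
$$

By (S.4)–(S.7), $\|c-\bar H\hat\theta\|_\infty\le a\gamma+6a\varepsilon L\le2a\gamma$. The last term is therefore $O(\gamma s\lambda)=o(n^{-1/2})$, by Assumption 6. Next,

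$$
(\hat\theta-\theta)^\top g=\sum_kc_k(\hat u_k-u_k)^\top g+\Big\{\sum_kc_k(u_k-\theta_k)\Big\}^\top g .
$$

The first sum is $o_p(n^{-1/2})$ by (S.8) and Markov's inequality. The vector in braces is nonrandom, with norm at most $C\sqrt{\gamma L}\to0$, so the second term is $o_p(n^{-1/2})$ by Lemma 1(b). This proves the first part of (3). Normality follows from Lemma 1(c), since $\|\theta\|_2\asymp1$ and $\|\theta\|_1\le aL=o(\sqrt n)$.

Finally, $\hat U=\hat\theta^\top Pc$, and $\|\hat\theta-\theta\|_2\le C\sqrt{\gamma L}\to0$. Since $c=\Sigma\theta$ and $PH=H$, Lemma 1(b) gives

$$
\|c-Pc\|_2\le\|(H-\Sigma)\theta\|_2=O_p(\sqrt{p/n})=o_p(1). \tag{S.9}
$$

Hence $\hat U=\theta^\top c+o_p(1)=v_n+o_p(1)$. ∎

*Proof of Theorem 2.* Work along a subsequence on which $f_n\to f$. By Theorem 1, $B=\sqrt n(\hat Q-c^\top\beta^0)/\sigma_n\xrightarrow{d}\mathcal N(0,1-f)$. Condition on $\mathcal O$ and the true missing values, and use parts 1 and 2 of Assumption 7 in turn. This gives

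$$
\mathbb E\exp\Big\{it'B+i\sum_{m=0}^Mt_mD_m\Big\}=\mathbb Ee^{it'B}\prod_{m=0}^M\varphi_n(t_m)+o(1).
$$

So $B,D_0,\dots,D_M$ converge jointly to independent centred normal variables, and each $D_m$ has limiting variance $fM/(M+1)$.

Let $\bar D$ and $\mathsf S^2$ be the sample mean and sample variance of $D_1,\dots,D_M$. By part 3 of Assumption 7, (3), and $\sigma_n^2\ge1/\zeta_{\max}$,

$$
T_n=B+D_0+\bar D,\qquad \rho_n=1-f+(1+1/M)\mathsf S^2+o_p(1).
$$

The mean and variance of a normal sample are independent, and the variance is a scaled $\chi^2_{M-1}$ variable. This proves (b). Every subsequence has a further subsequence on which $f_n$ converges, so (a) follows.

For $x>0$, the function $\psi(r)=2\Phi(x\sqrt r)-1$ is strictly concave. By (b), $\mathbb P(|T_n|\le x\sqrt{\rho_n})\to\mathbb E\psi(R_f)$. Since $R_f=(1-f)+fR_1$ and $\mathbb ER_1=1$, concavity gives

$$
\mathbb P(|t_{M-1}|\le x)=\mathbb E\psi(R_1)\le(1-f)\psi(1)+f\,\mathbb E\psi(R_1)\le\mathbb E\psi(R_f)\le\psi(1). \tag{S.10}
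$$

If $f=0$, then $R_f=1$. If $f>0$, then $R_f$ is not constant and the last inequality is strict. Together with the subsequence argument, this proves (c) and (d). ∎

*Remark.* The proof of (3) uses the data only through the bound on the covariates and parts (a) and (b) of Lemma 1. If the completed data sets have these properties, (3) holds for each of them too. Part 3 of Assumption 7 is then automatic. By Slutsky's theorem, parts 1 and 2 need only be assumed for the linear statistics $c^\top\beta^0-c^\top\Theta\dot\ell_n(\beta^0)$. This covers the reading in which properness is a property of the score.

### 6.2 Proofs of the negative results

*Proof of Theorem 3.* **Step 1: the model.** Let $s=\lceil n^{1/4}/\sqrt{\log n}\rceil$ and $p=s+1$. Then

$$
\sqrt n\,s^2\omega^2\to\tfrac14,\qquad s^2\omega\to0 .
$$

Let $\xi$ be uniform on $\{-1,1\}^p$, put $\mathbf 1=(0,1,\dots,1)^\top$, and set

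$$
X=\xi+s\omega(\mathbf 1^\top\xi)e_1,\qquad \beta^0=\omega\mathbf 1,\qquad c=e_1 .
$$

Take $\lambda_0\equiv1$, censor only at $\tau=1$, and let nothing be missing. Put $\lambda=A\omega$ and $\gamma=ALs\lambda$ with $A$ a large constant. We have $\|X\|_\infty\le2$, $|X^\top\beta^0|\le s\omega$ and

$$
\operatorname{Cov}(X)=I+s\omega(e_1\mathbf 1^\top+\mathbf 1e_1^\top)+s^3\omega^2e_1e_1^\top .
$$

Now $x^\top\Sigma x=\int_0^1\min_y\mathbb E\{w_1(t)(x^\top X_1-y)^2\}\,dt$, and $\mathbb E\{w_1(t)\mid X_1\}=e^{-t}\{1+O(s\omega)\}$ uniformly. With $q=1-e^{-1}$, this gives

$$
\|\Sigma-q\operatorname{Cov}(X)\|_{\rm op}=O(s\omega). \tag{S.11}
$$

Hence $\|\Sigma-qI\|_{1,1}=O(s^2\omega+\sqrt p\,s\omega)\to0$. It follows that the eigenvalues of $\Sigma$ tend to $q$, and that $L$ and $v_n$ tend to $1/q$. Thus $\gamma L\to0$ and $\gamma s\sqrt{\log p}$ is bounded. Our Assumptions 1–5 hold, as do Assumptions 1–6 of ZL and condition (2) with $\kappa=1/4$.

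The remaining hypotheses concern imputation. There are no working models, and every completed data set is the true one. The outer update is therefore a constant map, and the iteration counts can be chosen as required. The imputation is trivially proper and congenial, with $b_n=0$ and $\hat Q_m=\hat Q_\infty=\hat Q$. The assumed lasso rate holds because, as shown next, $\hat\beta=0$ with probability tending to one.

**Step 2: the bias.** Work on $\Omega_n$, and let $\bar H=\int_0^1\ddot\ell_n(t\beta^0)\,dt$. By (S.3), $\|\ddot\ell_n(t\beta^0)-\Sigma\|_{\max}\le Cs\omega$ for $0\le t\le1$. So $\dot\ell_n(0)=g-\bar H\beta^0$ has sup norm at most $C\omega$. For large $A$ this is less than $\lambda$, and $\hat\beta=0$.

Also $\hat H_{11}\to q$ and $|\hat H_{j1}|\le Cs\omega$ for $j\ne1$. For large $A$, the vector $\hat u=(1-\gamma)e_1/\hat H_{11}$ therefore satisfies the second equation of (S.7) with $k=1$. The algebra following (S.7), and at the start of Step 3 there, gives

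$$
\hat Q=\frac{1-\gamma}{\hat H_{11}}\big(e_1^\top\bar H\beta^0-e_1^\top g\big).
$$

Both $\|\beta^0\|_2$ and $\|\beta^0\|_H$ are $O(\sqrt s\,\omega)$. By (S.3), the definition of $\Omega_n$ and (S.11),

$$
e_1^\top\bar H\beta^0=q\,e_1^\top\operatorname{Cov}(X)\beta^0+O(s^{3/2}\omega^2)=qs^2\omega^2+o(n^{-1/2}).
$$

Lemma 1(c) now yields $\sqrt n\hat Q\xrightarrow{d}\mathcal N(1/4,1/q)$, whereas $c^\top\beta^0=0$. Finally, $\sigma_n^2\to1/q$, and $n\hat V=\hat u^\top Pe_1\xrightarrow{p}1/q$ by (S.9). Both statistics therefore converge to $\mathcal N(\sqrt q/4,1)$. ∎

*Proof of Theorem 4.* Suppose that (C2) holds and that $f_n\to f>0$ along a subsequence. Let $\mathsf S^2$ be the sample variance of $B_m=\sqrt n\hat Q_m/\sigma_n$, $m\le M$. Then $\mathsf S^2\xrightarrow{p}y^2$, where $y=\sqrt{fM/(M+1)}>0$. Since $(B_1-B_2)^2\le2(M-1)\mathsf S^2$ and $2(M-1)<M^2$,

$$
\pi_n:=\mathbb P(|B_1-B_2|\le My\mid\mathcal O)\xrightarrow{p}1 .
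$$

Under the common conditional law of the $B_m$, some interval of length $2My$ has mass at least $\pi_n$. Hence some interval of length $y$ has mass at least $\pi_n/(2M)$. All $M$ variables fall in that interval with conditional probability at least $\{\pi_n/(2M)\}^M$, and in that case $\mathsf S^2\le My^2/\{4(M-1)\}\le y^2/2$. Thus

$$
\liminf\mathbb P(\mathsf S^2\le y^2/2)\ge(2M)^{-M}>0,
$$

which contradicts $\mathsf S^2\xrightarrow{p}y^2$. ∎
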